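# Normal approximation of the matrix-variate $T$ experiment in Le Cam's sense and the price of an unknown covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the location experiment generated by $d\times m$ matrix-variate $T$ noise with $\nu$ degrees of freedom to Gaussian location experiments. If $\nu\to\infty$ and $md/\nu\to\infty$, its Le Cam distance to the experiment with i.i.d. $N(0,s)$ noise tends to one, uniformly in $s$. Nevertheless, if $0<\eta\le1/2$ and $\nu\eta^2\ge C(d+m)$, it lies between the Gaussian experiments with variances $1-\eta$ and $1+\eta$, up to deficiency $Ce^{-c\nu\eta^2}$. We prove a counterpart for the Gaussian multivariate linear model with $n$ residual degrees of freedom. If $0<\eta\le 1/2$ and $n\eta^2\ge C(d+m+\log n)$, the data can be randomized into a Gaussian observation with the same mean and a *known* covariance matrix, which exceeds the unknown one by a factor of at most $1+\eta$. The error is at most $Ce^{-cn\eta^2}$, uniformly in the parameters. In both problems, as the degrees of freedom grow, the inflation $\eta$ and the error can vanish together if and only if $d+m$ is of smaller order than the degrees of freedom. In that range, the order of the inflation is optimal whenever $md$ is of larger order than the degrees of freedom.

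## 1. Introduction

For $d,m\in\mathbb N$ and $\nu>0$, let $T$ be a $d\times m$ random matrix with density proportional to
$$
\det(I_d+\nu^{-1}xx^\top)^{-(\nu+m+d-1)/2},\qquad x\in\mathbb R^{d\times m}.\tag{1}
$$
This is the matrix-variate $T$ distribution with identity scale matrices; other known scale matrices can be removed by a linear change of variables. Let $Z$ be a $d\times m$ matrix of independent standard normal variables, with density $\gamma$. The associated location experiments are
$$
\mathcal T:\ \text{observe } M+T,\qquad\qquad \mathcal N_s:\ \text{observe } M+\sqrt s\,Z,
$$
where $M\in\mathbb R^{d\times m}$ is unknown. For experiments $\mathcal P=(P_M)$ and $\mathcal Q=(Q_M)$, the deficiency of Le Cam (1964) is
$$
\delta(\mathcal P,\mathcal Q)=\inf_{\kappa}\sup_M \mathrm{TV}(\kappa P_M,Q_M),
$$
with the infimum taken over Markov kernels. For every loss with values in $[0,1]$, each risk function attainable in $\mathcal Q$ can be matched in $\mathcal P$ up to this amount. The Le Cam distance $\bar\delta(\mathcal P,\mathcal Q)$ is the larger of the two deficiencies.

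Ouimet (2022) expanded the logarithm of the ratio of (1) to a matrix normal density. From this he derived a total variation bound of order $(md)^{3/2}/\nu$, for given $d,m$ as $\nu\to\infty$. Gaunt, Ouimet and Richards (2026) obtained a Wasserstein bound by Stein's method. For blocks of an $n\times n$ Haar orthogonal matrix, the compact analogue of (1), the total variation threshold is $md=o(n)$ (Jiang and Ma, 2019; Stewart, 2020).

The statistical purpose of such bounds is to transfer Gaussian procedures to Studentized data. We will see that a direct comparison of $T$ with a multiple of $Z$ cannot do this once $md\gg\nu$.

Our first goal (Theorem 1) is to show that the transfer remains possible far beyond that point. Adding a small, suitably non-Gaussian, independent noise to $T$ makes it Gaussian up to an exponentially small error. The relevant dimension is then $d+m$ instead of $md$.

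Our second goal (Theorem 2) concerns the model from which $T$ arises. The canonical form of the Gaussian multivariate linear model consists of independent observations
$$
X=M+\Sigma^{1/2}Z,\qquad S\sim\mathrm{Wishart}_d(n,\Sigma),\tag{2}
$$
where $n\in\mathbb N$, and both $M$ and the positive definite matrix $\Sigma$ are unknown. The setting of Hotelling's statistic is the case $m=1$. We show that (2) can be converted into a model with known covariance, at a cost of relative order $\sqrt{(d+m+\log n)/n}$ when this quantity is small. The conversion does not depend on the decision problem. It therefore applies to tests, confidence sets, shrinkage rules and selection rules alike, with no invariance assumption. Theorem 3 gives lower bounds for both problems.

The comparison of translation experiments by convolution is classical (Torgersen, 1972). Linear normal experiments with different designs were compared by Hansen and Torgersen (1974) and Swensen (1980). Stein (1945) removed an unknown variance by choosing the sample size in two stages, whereas our sample size is fixed. Lou, Bresler and Pananjady (2024) construct reductions from scalar location families by correcting signed kernels. For us, the difficulty is to control a deconvolution in $md$ dimensions, where the densities involved can be asymptotically singular with respect to the Gaussian. We know of no earlier result of this kind for (1) or (2).

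Section 2 states the results and Section 3 proves them. Four technical lemmas are proved in Appendix A.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line, and the constants in $O(\cdot)$ are universal. We write $|x|$ for the Frobenius norm, $\|x\|$ for the operator norm and $\preceq$ for the Loewner order. The pairing $\langle x,y\rangle=\operatorname{tr}(x^\top y)$ is bilinear, also for complex matrices. Total variation is the supremum over events, and we apply $\mathrm{TV}$ to random variables as well as to their laws.

## 2. Main Results

**Theorem 1 (Gaussian approximation of the $T$ experiment).** *Let $0<\eta\le1/2$ and $\nu\eta^2\ge C(d+m)$. There is a random matrix $W$, independent of $T$, such that*
$$
\mathrm{TV}\big(T+W,\ \sqrt{1+\eta}\,Z\big)\le Ce^{-c\nu\eta^2}.\tag{3}
$$
*Moreover,*
$$
\delta(\mathcal T,\mathcal N_{1+\eta})+\delta(\mathcal N_{1-\eta},\mathcal T)\le Ce^{-c\nu\eta^2}.
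$$

The bound on the second deficiency is elementary, because $T$ is a Gaussian mixture. The substance of the theorem is (3). By Cramér's decomposition theorem, the error in (3) can never be zero. In free probability, Cramér's theorem fails (Bercovici and Voiculescu, 1995), and (3) may be viewed as a finite-dimensional form of that failure, valid in total variation.

**Theorem 2 (Making the covariance known).** *Let $0<\eta\le1/2$ and $n\eta^2\ge C(d+m+\log n)$. In model (2), there is a randomized statistic $(Y,\widehat\Sigma)$, with $\widehat\Sigma$ positive definite, such that for all $M$ and $\Sigma$,*
$$
\mathbb P\big(\Sigma\preceq\widehat\Sigma\preceq(1+\eta)\Sigma\big)\ge1-Ce^{-cn\eta^2}
$$
*and*
$$
\mathrm{TV}\big((Y,\widehat\Sigma),\ (M+\widehat\Sigma^{1/2}Z',\widehat\Sigma)\big)\le Ce^{-cn\eta^2},\tag{4}
$$
*where $Z'$ is a copy of $Z$ independent of $\widehat\Sigma$.*

Consider any procedure designed for known covariance, with risk $r(M,\Sigma)$ under a $[0,1]$-valued loss depending on $M$ and the action. Applied to $(Y,\widehat\Sigma)$, it has risk at most
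$$
\sup_{\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma}r(M,\Sigma')+Ce^{-cn\eta^2}.
$$
For comparison, the plug-in choice $(Y,\widehat\Sigma)=(X,S/n)$ makes the distance in (4) small only when $md^2=o(n)$. Indeed, the Frobenius norm of $\Sigma^{-1/2}(S/n)\Sigma^{-1/2}-I$ is of order $d/\sqrt n$.

To state the converse, let $e_n(\eta)$ be the infimum, over all randomized statistics $(Y,\widehat\Sigma)$ with $\widehat\Sigma$ positive definite, of
$$
\sup_{M,\Sigma}\Big\{\mathrm{TV}\big((Y,\widehat\Sigma),(M+\widehat\Sigma^{1/2}Z',\widehat\Sigma)\big)+1-\mathbb P\big((1-\eta)\Sigma\preceq\widehat\Sigma\preceq(1+\eta)\Sigma\big)\Big\}.
$$

**Theorem 3 (Lower bounds).**

*(a) For each $\varepsilon\in(0,1)$, there are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $\nu\ge C_\varepsilon$, $md\ge C_\varepsilon\nu$ and*
$$
0\le\eta\le c_\varepsilon\min\big\{1,\sqrt{(d+m)/\nu}\big\},
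$$
*then $\delta(\mathcal T,\mathcal N_{1+\eta})\ge1-\varepsilon$. Under the same conditions with $n$ in place of $\nu$, we have $e_n(\eta)\ge1-\varepsilon$.*

*(b) If $\nu\to\infty$, $\eta\downarrow0$ and $\liminf(d+m)/\nu>0$, then $\liminf\delta(\mathcal T,\mathcal N_{1+\eta})>0$. Under the same conditions with $n$ in place of $\nu$, we have $\liminf e_n(\eta)>0$.*

**Corollary 1.** *Let the degrees of freedom tend to infinity, and let $d,m$ depend on them arbitrarily.*

*(i) There is a sequence $\eta\to0$ with $\delta(\mathcal T,\mathcal N_{1+\eta})+\delta(\mathcal N_{1-\eta},\mathcal T)\to0$ if and only if $d+m=o(\nu)$.*

*(ii) There is a sequence $\eta\to0$ with $e_n(\eta)\to0$ if and only if $d+m=o(n)$.*

*(iii) If $md/\nu\to\infty$, then $\inf_{s>0}\bar\delta(\mathcal T,\mathcal N_s)\to1$. In particular, $\inf_{s>0}\mathrm{TV}(T,\sqrt s Z)\to1$.*

For square matrices with $\sqrt\nu\ll d\ll\nu$, the experiment $\mathcal T$ is thus asymptotically as far as possible from every $\mathcal N_s$. Yet it is enclosed between two of them whose variances have ratio $1+O(\sqrt{d/\nu})$, and this order cannot be improved.

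We do not determine the sharp constants, or the best inflation when $d+m$ is at least a constant multiple of the degrees of freedom. Nor do we claim that the range of $\eta$ is optimal for $\delta(\mathcal N_{1-\eta},\mathcal T)$ alone.

The proofs perform the deconvolution on the *logarithm* of the density, as a formal power series. The resulting density is automatically positive. The coefficients are controlled in operator norm, which is why $d+m$ appears. The control uses a Hamilton–Jacobi majorant in the spirit of Brydges and Kennedy (1987). We return from series to integrals through an approximate Föllmer drift; see Lehec (2013) for the exact one. The formal kernel behind Theorem 2 combines Bessel-type unbiased estimation (Finney, 1941) with the device of adding imaginary noise (Stefanski, 1989).

## 3. Proofs

We use the following standard facts. First,
$$
T\overset{\rm law}=(S_0/\nu)^{-1/2}Z,\qquad S_0\sim\mathrm{Wishart}_d(\nu+d-1,I),\tag{5}
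$$
with $S_0$ independent of $Z$. Transposes and submatrices of $T$ have laws of the form (1) with the same $\nu$. For each unit vector $v$, we have $v^\top S_0^{-1}v\sim1/\chi^2_\nu$. See Gupta and Nagar (1999, Chapters 3–4). By polarization, each entry of $\nu S_0^{-1}-I$ has second moment at most $C/\nu$ when $\nu\ge5$.

Second, a net argument and $\chi^2$ tail bounds give, for $0<t\le1$ and real $k$ with $kt^2\ge Cd$,
$$
\mathbb P\big(\|k^{-1}\mathrm{Wishart}_d(k,I)-I\|>t\big)\le2e^{-ckt^2};\tag{6}
$$
see Vershynin (2018, proof of Theorem 4.6.1).

Third, let $(B_t)$ be a standard Brownian motion in $\mathbb R^{d\times m}$ and let $K\ge d+m$ be an integer. The bound $\mathbb E\|Z\|\le\sqrt d+\sqrt m$, Gaussian concentration and Doob's inequality give
$$
\mathbb P\Big(\sup_{t\le1}\|B_t\|\ge3\sqrt K\Big)\le e^{-K},\qquad (\mathbb E\|Z\|^p)^{1/p}\le C\sqrt K\quad(1\le p\le2K+1).\tag{7}
$$

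**Formal series.** Given such a $K$, put $R=6\sqrt K$ and $\rho(x)=\sqrt K+\|x\|$. We consider formal series $u=\sum_{r\ge1}z^ru_r$, where each $u_r$ is a polynomial on $\mathbb C^{d\times m}$. The sum of the first $K$ terms is denoted by $u^{[K]}$. For $\tau\in\mathbb R$, define
$$
\mathcal H_\tau u=\log\big(e^{\tau\Delta/2}e^u\big),
$$
where the heat operator acts on the polynomial coefficients. These maps form a group. Coefficient by coefficient,
$$
\int e^{\langle\theta,x\rangle+u(x)}\gamma(x)\,dx=\exp\big(\tfrac12\langle\theta,\theta\rangle+\mathcal H_1u(\theta)\big).\tag{8}
$$

We write $u\in\mathcal C(\lambda)$ if
$$
\|\nabla u_r(x)\|\le\lambda^r\rho(x)^{2r+1}\qquad\text{for all }x\in\mathbb C^{d\times m}\text{ and }1\le r\le K.
$$
For a complex $d\times d$ matrix $A$ and $\beta\ge\max\{1,\|A\|\}$, the chain rule gives
$$
u\in\mathcal C(\lambda)\ \Longrightarrow\ u(A\,\cdot)\in\mathcal C(\beta^4\lambda).\tag{9}
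$$
Lemma 1 shows that $\mathcal H_\tau$ maps $\mathcal C(\lambda)$ into $\mathcal C(C\lambda)$ for $|\tau|\le1$. Lemma 2 shows that the truncation of (8) at $\theta=0$ evaluates a genuine integral, with relative error $O(e^{-K})$.

For $\alpha=d+m\pm1$, let $\ell$ be the expansion in $z$ of
$$
\tfrac12(z^{-1}-\alpha)\log\det(I-zxx^\top)+\tfrac12\langle x,x\rangle,
$$
up to additive constants:
$$
\ell_r(x)=-\frac{\operatorname{tr}(xx^\top)^{r+1}}{2(r+1)}+\alpha\frac{\operatorname{tr}(xx^\top)^r}{2r}+\text{const}_r.\tag{10}
$$
We choose the constants so that $V:=\mathcal H_1\ell$ vanishes at $x=0$. Since $\alpha\le2K$, we have $\ell\in\mathcal C(3)$, and hence $V\in\mathcal C(C)$.

### Proof of Theorem 1

Take $K=\lfloor c_1\nu\eta^2\rfloor$ with $c_1$ a small universal constant. We take the constant in the hypothesis so large that $K\ge d+m$ and $K$ exceeds a large universal constant. Set $\alpha=d+m-1$, and evaluate truncated series at $z=-1/\nu$.

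By (1) and (10), the density of $T$ on $\{\|x\|\le2R\}$ is proportional to $\gamma\exp(\ell^{[K]}+O(e^{-K}))$. Indeed, the nonconstant part of the $r$-th term is at most $CK^2(144K/\nu)^r$ there. By (5)–(7), we also have $\mathbb P(\|T\|>2R)\le Ce^{-K}$.

Define
$$
v=\mathcal H_{-1}\big[-V(\cdot/\sqrt\eta)\big].
$$
By (9) and Lemma 1, $v\in\mathcal C(C/\eta^2)$. Let $W=\sqrt\eta\,W_0$, where $W_0$ is independent of $T$ and has density proportional to
$$
\gamma(x)\exp(v^{[K]}(x))\mathbf 1_{\{\|x\|\le2R\}}.
$$
Both $\mathcal H_1\ell$ and $\mathcal H_1v$ vanish at the origin. Since $c_1$ is small, Lemma 2 applies, and it shows that the integrals of $\gamma e^{\ell^{[K]}}$ and $\gamma e^{v^{[K]}}$ over $\{\|x\|\le2R\}$ are $1+O(e^{-K})$. Hence, for $\|x_1\|,\|x_2\|\le2R$, the joint density of $(T,W_0)$ is at least
$$
(1-Ce^{-K})\,\gamma(x_1)\gamma(x_2)\exp\big(\ell^{[K]}(x_1)+v^{[K]}(x_2)\big).\tag{11}
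$$

Put $s=1+\eta$ and make the orthogonal change of variables
$$
x_1=\frac{y+\sqrt\eta\,\xi}{\sqrt s},\qquad x_2=\frac{\sqrt\eta\,y-\xi}{\sqrt s},
$$
so that $y=(x_1+\sqrt\eta\,x_2)/\sqrt s$. Let $f_y(\xi)=\ell(x_1)+v(x_2)$. By (8), as formal series,
$$
\iint e^{\langle\theta,y\rangle+f_y(\xi)}\gamma(\xi)\gamma(y)\,d\xi\,dy
=\exp\big(\tfrac12|\theta|^2+V(\theta/\sqrt s)-V(\theta/\sqrt s)\big)=e^{|\theta|^2/2}.
$$
Uniqueness of Laplace transforms, applied to each coefficient, gives $\int e^{f_y}\gamma=1$. In other words, $\mathcal H_1f_y(0)=0$ for every $y$.

Now let $\|y\|\le R$. Then $f_y\in\mathcal C(C/\eta^2)$, and $\|\xi\|\le R$ implies $\|x_1\|,\|x_2\|\le2R$. Integrate (11) over $\{\|\xi\|\le R\}$ and apply Lemma 2. The density of $(T+W)/\sqrt s$ at $y$ is therefore at least $(1-Ce^{-K})\gamma(y)$. As $\mathbb P(\|Z\|>R)\le e^{-K}$, this proves (3). Adding $W$ to the observation gives the bound on $\delta(\mathcal T,\mathcal N_{1+\eta})$.

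For the other deficiency, simulate $S_0$. By (6), we have $\nu S_0^{-1}\succeq(1-\eta)I$ outside an event of probability $Ce^{-c\nu\eta^2}$. When this holds, add $(\nu S_0^{-1}-(1-\eta)I)^{1/2}Z'$ to $M+\sqrt{1-\eta}\,Z$, with $Z'$ an independent copy of $Z$. The conclusion follows from (5). $\square$

### Proof of Theorem 2

We first prove the following claim.

**Claim.** *Under the hypotheses of the theorem, there is a Markov kernel generating $W\in\mathbb R^{d\times m}$ from $S$ such that, whenever $0\prec\Sigma\preceq(1-\eta)I$,*
$$
\mathrm{TV}(\Sigma^{1/2}Z+W,\ Z)\le Ce^{-cn\eta^2},
$$
*where $S\sim\mathrm{Wishart}_d(n,\Sigma)$ and $(S,W)$ is independent of $Z$.*

Take $K=\lfloor c_1n\eta^2\rfloor$ with $c_1$ small, and take $\alpha=d+m+1$. By hypothesis, we may assume that $K\ge d+m$ and $K\ge C'\log n$, with $C'$ as large as we wish.

*Step 1: a formal kernel.* For a matrix variable $w$ with $d$ rows, write
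$$
\Delta_w^\Sigma=\sum_{i,k,j}\Sigma_{ik}\,\partial_{w_{ij}}\partial_{w_{kj}}.
$$
For a symmetric matrix variable $\Gamma$, let $\nabla_{ij}=\frac12(1+\mathbf 1_{\{i=j\}})\partial/\partial\Gamma_{ij}$ and
$$
\mathcal D_z=2\sum_{i,k}\Sigma_{ik}\nabla_{ik}+4z\sum_{i,k,j,l}\Sigma_{ik}\Gamma_{jl}\nabla_{ij}\nabla_{kl}.
$$
For $G\in\mathbb R^{d\times N}$, the chain rule gives
$$
\Delta_G^\Sigma\big[g(GG^\top/N)\big]=(\mathcal D_{1/N}g)(GG^\top/N).\tag{12}
$$

Let $N\ge d+m$. Let $O$ consist of the first $m$ columns of an $N\times N$ Haar orthogonal matrix, and let $U$ consist of the first $d$ rows of $O$. Put $\Phi_N(\theta)=\mathbb E\,e^{\langle\theta,\sqrt NU\rangle}$. If $GG^\top=N\Gamma$, then $\Phi_N(\Gamma^{1/2}\theta)=\mathbb E\,e^{\langle\theta,GO\rangle}$. Since $O^\top O=I_m$, identity (12) yields
$$
\mathcal D_{1/N}\Phi_N(\Gamma^{1/2}\theta)=\operatorname{tr}(\theta^\top\Sigma\theta)\,\Phi_N(\Gamma^{1/2}\theta).\tag{13}
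$$

The density of $\sqrt NU$ is proportional to $\det(I-xx^\top/N)^{(N-d-m-1)/2}$ on $\{\|x\|<\sqrt N\}$ (Eaton, 1989, Proposition 7.3). Keep $d,m$ fixed and let $N\to\infty$. This density is then bounded by a fixed multiple of $e^{-|x|^2/4}$. By Taylor's formula, each moment has an asymptotic expansion in $z=1/N$, obtained by expanding $\gamma e^\ell$. By (8), these expansions are generated by
$$
\Phi(\theta)=\exp\big(\tfrac12\langle\theta,\theta\rangle+V(\theta)\big).
$$
Each homogeneous term in $\theta$ of (13) is an identity between polynomials in $\Gamma$ of bounded degree. Therefore (13) holds formally with $(\mathcal D_z,\Phi)$ in place of $(\mathcal D_{1/N},\Phi_N)$. By orthogonal invariance, $V_r(\Gamma^{1/2}\theta)$ is a real polynomial in the entries of $\theta^\top\Gamma\theta$.

For $0\preceq\Gamma\prec I$, put $\Lambda=I-\Gamma$ and let $\gamma_\Lambda$ be the density of $\Lambda^{1/2}Z$. Define
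$$
v_\Gamma=\mathcal H_{-1}\big[V(\mathrm i\,\Gamma^{1/2}\Lambda^{-1/2}\,\cdot)\big],\qquad
p(w,\Gamma)=\log\gamma_\Lambda(w)+v_\Gamma(\Lambda^{-1/2}w).
$$
For $r\ge1$, the coefficient $p_r$ is a real polynomial in $(w,\Gamma,\Lambda^{-1})$. By (8), the Laplace transform of $e^p$ in $w$ is $e^{|\theta|^2/2}\Phi(\mathrm i\,\Gamma^{1/2}\theta)$. On this transform, $\mathcal D_z$ acts as multiplication by $-\operatorname{tr}(\theta^\top\Sigma\theta)$. Consequently,
$$
(\mathcal D_z+\Delta_w^\Sigma)\,e^p=0\quad\text{as a formal series}.\tag{14}
$$
Note that $p$ does not depend on $\Sigma$.

*Step 2: truncation.* Consider the region
$$
0\preceq\Gamma\preceq(1-\eta/4)I,\qquad\|\Lambda^{-1/2}w\|\le2R.\tag{15}
$$
Fix $(w,\Gamma)$ in this region. Let $\Gamma'$ be complex symmetric with $\|\Gamma'-\Gamma\|\le\eta/8$, and let $w'$ be complex with $\|w'-w\|\le\sqrt\eta$. The Takagi factorization gives $\Gamma'=FF^\top$ with $\|F\|\le1$. Also, $I-\Gamma'=LL^\top$ with
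$$
L=\Lambda^{1/2}\big(I-\Lambda^{-1/2}(\Gamma'-\Gamma)\Lambda^{-1/2}\big)^{1/2}.
$$
We have $\|L^{-1}\|\le C/\sqrt\eta$ and $\|L^{-1}w'\|\le C\sqrt K$. The polynomial $p_r$ satisfies
$$
p_r(w',\Gamma')=\Big(\mathcal H_{-1}\big[V(\mathrm i\,F^\top L^{-\top}\,\cdot)\big]\Big)_r(L^{-1}w'),
$$
because the right side depends on $F$ and $L$ only through $FF^\top$ and $LL^\top$, by the same polynomial formula as for real matrices.

By (9) and both parts of Lemma 1,
$$
|p_r(w',\Gamma')|\le n^C(CK/\eta^2)^r,\qquad 1\le r\le K.
$$
Let $p^{[K]}$ be the truncation of $p$, including $\log\gamma_\Lambda$. Cauchy's estimates show that, for complex $|z|\le4/n$, its first and second derivatives in $(w,\Gamma)$ are at most $n^C$ on (15). Hence
$$
e^{-p^{[K]}}(\mathcal D_z+\Delta_w^\Sigma)e^{p^{[K]}}
$$
is a polynomial in $z$ bounded by $n^C$ on this disc. By (14), it is divisible by $z^{K+1}$. Schwarz's lemma gives, at $z=1/n$ and on (15),
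$$
\big|(\mathcal D_{1/n}+\Delta_w^\Sigma)e^{p^{[K]}}\big|\le n^C4^{-K}e^{p^{[K]}}.\tag{16}
$$

From now on, $z=1/n$. We have $v_\Gamma\in\mathcal C(C/\eta^2)$ and $\mathcal H_1v_\Gamma(0)=0$. Thus, for $\Gamma$ as in (15), Lemma 2 gives
$$
\int_{\|\Lambda^{-1/2}w\|\le R'}e^{p^{[K]}}dw=1+O(e^{-K}),\qquad R'\in\{R,2R\}.\tag{17}
$$
In particular, the shell between these two radii has mass $O(e^{-K})$.

*Step 3: the probability kernel.* By mollifying indicators, choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and with first and second derivatives at most $n^C$, such that:

- $\chi_1=1$ near $\{\|\Gamma\|\le1-\eta/2\}$, and its support lies in $\{\|\Gamma\|\le1-\eta/4\}$;
- $\chi_2=1$ near $\{\|x\|\le R\}$, and its support lies in $\{\|x\|\le2R\}$.

Set
$$
q(w,\Gamma)=\chi_1(\Gamma)\,\chi_2(\Lambda^{-1/2}w)\,e^{p^{[K]}(w,\Gamma)}.
$$
If $\|S/n\|\le1-\eta/2$, draw $W$ from the density proportional to $q(\cdot,S/n)$. Otherwise, put $W=0$. By (16), (17) and the product rule, for every $\Gamma\succeq0$,
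$$
\int\big|(\mathcal D_{1/n}+\Delta_w^\Sigma)q\big|\,dw\le n^C\big(e^{-K}+\mathbf 1_{\{\|\Gamma\|>1-\eta/2\}}\big).\tag{18}
$$

Let $G_t\in\mathbb R^{d\times n}$ and $X_t\in\mathbb R^{d\times m}$ be independent, with i.i.d. $N(0,t\Sigma)$ columns, and put $\Gamma_t=G_tG_t^\top/n$. By (6), for $t\le1$ and $c_1$ small,
$$
\mathbb P(\|\Gamma_t\|>1-\eta/2)\le2e^{-K}.
$$
For a measurable function $h$ with $|h|\le1$, define
$$
A(t)=\mathbb E\int h(y)\,q(y-X_t,\Gamma_t)\,dy.
$$
The heat equation for $(X_t,G_t)$ and (12) give
$$
A'(t)=\tfrac12\,\mathbb E\int h(X_t+w)\,(\mathcal D_{1/n}+\Delta_w^\Sigma)q(w,\Gamma_t)\,dw.
$$
By (18), $|A'(t)|\le n^Ce^{-K}$. Since $q(\cdot,0)=\chi_2\gamma$, we have $A(0)=\mathbb Eh(Z)+O(e^{-K})$. By (17), $A(1)=\mathbb Eh(\Sigma^{1/2}Z+W)+O(e^{-K})$. The claim follows because $K\ge C'\log n$.

*Step 4: arbitrary $\Sigma$.* Multiply $S^{1/2}$ by the first $d$ rows of an independent $n\times n$ Haar orthogonal matrix. The resulting columns are i.i.d. $N(0,\Sigma)$. Splitting them gives independent Wishart matrices $S_1,S_2$ with $n_1=\lfloor n/2\rfloor$ and $n-n_1$ degrees of freedom. Put
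$$
\widehat\Sigma=(1+\eta/2)S_1/n_1.
$$
By (6) with $t=\eta/8$, outside an event of probability $Ce^{-cn\eta^2}$,
$$
(1+\eta/4)\Sigma\preceq\widehat\Sigma\preceq(1+\eta)\Sigma.
$$
In that case, $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}\preceq(1-\eta/5)I$. Conditionally on $S_1$, apply the claim to $\widehat\Sigma^{-1/2}S_2\widehat\Sigma^{-1/2}$, with $\eta/5$ in place of $\eta$ and $n-n_1$ in place of $n$. Then $Y=X+\widehat\Sigma^{1/2}W$ satisfies (4). $\square$

### Proof of Theorem 3

*Step 1: removing the mean.* Give $M$ independent $N(0,\tau^2)$ entries, and let $E$ be the noise in the observation $X=M+E$. As $\tau\to\infty$, dominated convergence gives
$$
\mathrm{TV}\big((M+E,E),(M,E)\big)\to0.
$$
For the output $Y$ of any kernel, $Y-M=(Y-X)+E$, and $Y-X$ is thus asymptotically independent of $E$. Hence, for every Borel set $\mathcal A$,
$$
\delta(\mathcal T,\mathcal N_s)\ge\mathbb P(\sqrt sZ\in\mathcal A)-\sup_w\mathbb P(w+T\in\mathcal A).\tag{19}
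$$
The same inequality holds with the two experiments exchanged. In (19), we may pass to a submatrix or transpose.

Lowering $d$ can only decrease $e_n(\eta)$. To see this, restrict to $\Sigma=\operatorname{diag}(\Sigma_1,I)$ and to means whose remaining rows vanish. The remaining data can then be simulated, and we keep the corresponding blocks of $(Y,\widehat\Sigma)$.

In model (2), use the prior $\Sigma^{-1}\sim\mathrm{Wishart}_d(d,I)$, independent of $M$, and put $\nu=n+1$. By conjugacy,
$$
\Sigma=(I+S)^{1/2}S_0^{-1}(I+S)^{1/2},
$$
with $S_0$ as in (5) and independent of $S$. The argument above applies with $(S,\Sigma)$ adjoined to $E$. So, in the limit $\tau\to\infty$, we may condition on $(S,\widehat\Sigma,Y-X)$ without changing the law of $(S_0,Z)$.

For invertible $J$, write $\Sigma_J=JS_0^{-1}J^\top$. Note that $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}=\Sigma_J$ for $J=\widehat\Sigma^{-1/2}(I+S)^{1/2}$. Testing whether $\widehat\Sigma^{-1/2}(Y-M)\in\mathcal A$ gives, for $\eta\le1/4$,
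$$
e_n(\eta)\ge\mathbb P(Z\in\mathcal A)-\sup_{w,J}\mathbb P\big(\|\Sigma_J-I\|\le2\eta,\ w+\Sigma_J^{1/2}Z\in\mathcal A\big).\tag{20}
$$
After division by $\sqrt s$, inequality (19) has the same form, with $J=\sqrt{\nu/s}\,I$ and without the condition on $\Sigma_J$.

*Step 2: proof of (a).* Let $c_0$ be the constant of Lemma 3. Choose $\beta>0$ small in terms of $\varepsilon$. For large $\nu$ and $d\le c_0\nu$, that lemma gives
$$
\sup_{J,B}\mathbb P\big(\Sigma_J\succeq I/2,\ |\Sigma_J-B|\le\beta d/\sqrt\nu\big)\le\varepsilon/5.\tag{21}
$$
Replace $d$ by $\min\{d,\lfloor c_0\nu\rfloor\}$. Taking $\mathcal A=\mathbb R^{d\times m}$ in (20) and $B=I$ in (21), we obtain, for all large $n$ and every $m$,
$$
e_n(\eta)\ge1-\varepsilon\qquad\text{if }\eta\le 2c_\varepsilon\min\{1,\sqrt{d/n}\},\tag{22}
$$
provided $c_\varepsilon$ is small. This settles the second assertion when $d\ge m$. For the first assertion we may transpose. So assume $d\le m$ in both problems.

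Again lower $d$ to at most $c_0\nu$. If $C_\varepsilon$ is large, then $m$ and $L:=\beta^2md/\nu$ remain as large as we wish. Fix $w$ and $J$, and put
$$
D=I-\Sigma_J,\qquad a=|ww^\top-mD|^2,\qquad b=m\big((\operatorname{tr}D)^2+|D|^2\big).
$$
On the event in (20), we have $I/2\preceq\Sigma_J\preceq2I$ and $b\le8md^2\eta^2$. In the case of (19) with $s=1+\eta$, use (6), the moment bound after (5) and Markov's inequality. With probability at least $1-\varepsilon/5$, they give
$$
I/2\preceq\Sigma_J\preceq2I,\qquad b\le Cmd^2\big(\eta^2+(\varepsilon\nu)^{-1}\big).
$$

Apply (21) with $B=I-ww^\top/m$. Outside a further event of probability $\varepsilon/5$,
$$
a\ge\beta^2m^2d^2/\nu=Lmd.
$$
Since $\eta^2\le Cc_\varepsilon^2m/\nu$ and $m$ is large, we then have $b\le a/100$.

Take $\mathcal A=\{\Psi\le Lmd/4\}$, with $\Psi$ as in Lemma 4. That lemma, applied conditionally on $S_0$, shows that the right sides of (19) and (20) are at least $1-2\varepsilon/5-C/\sqrt L$. This is at least $1-\varepsilon$ for large $L$.

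*Step 3: proof of (b).* Pass to subsequences. By (22) and transposition, it remains to treat the case $m\ge\kappa\nu$ for a fixed $\kappa>0$. Reduce to $d=1$. By choosing $\mathcal A$ to depend only on the first columns, reduce also to $m=\lfloor\kappa\nu\rfloor$.

Now $\Sigma_J=j\nu/\chi_\nu^2$ for a scalar $j>0$. In (19), $j\to1$. In (20), sequences $j$ that stay away from $1$ contribute $o(1)$.

Along any sequences $w$ and $j\to1$, the central limit theorem for $\chi_\nu^2$ and $|Z|^2$ shows that
$$
|w+\Sigma_J^{1/2}Z|^2=|w|^2+2\Sigma_J^{1/2}\langle w,Z\rangle+\Sigma_J|Z|^2
$$
is asymptotically normal, with center $|w|^2+jm$ and variance $2m(1+\kappa)+4|w|^2$. Take $\mathcal A=\{y:\big||y|^2-m\big|\le\sqrt{2m}\}$. Both lower bounds are at least
$$
\mathbb P(|N(0,1)|\le1)-\mathbb P\big(|N(0,1)|\le(1+\kappa)^{-1/2}\big)-o(1),
$$
which is bounded away from zero. $\square$

### Proof of Corollary 1

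Parts (i) and (ii) follow from Theorems 1 and 2, with $\eta$ tending to zero slowly enough, and from Theorem 3(b) along subsequences.

For (iii), fix $\varepsilon$ and put $\eta_0=c_\varepsilon\min\{1,\sqrt{(d+m)/\nu}\}$. Adding Gaussian noise shows that $\delta(\mathcal T,\mathcal N_s)$ is nonincreasing in $s$. By Theorem 3(a), it is eventually at least $1-\varepsilon$ for all $s\le1+\eta_0$.

For $s>1+\eta_0$, take $\mathcal A=\{|y|^2\le md(1+\eta_0/2)\}$. Conditioning on $S_0$ in (5) gives
$$
\mathbb E\Big(\frac{|T|^2}{md}-1\Big)^2\le C\Big(\frac1\nu+\frac1{md}\Big)=o(\eta_0^2).
$$
Thus $\mathbb P(T\in\mathcal A)\to1$. By Anderson's inequality,
$$
\sup_w\mathbb P(w+\sqrt sZ\in\mathcal A)\le\mathbb P\big((1+\eta_0)|Z|^2\le md(1+\eta_0/2)\big)\to0.
$$
The exchanged form of (19) now gives $\delta(\mathcal N_s,\mathcal T)\to1$, uniformly in $s>1+\eta_0$. $\square$

## Appendix A. Technical computations

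The first lemma bounds the logarithmic heat flow in both time directions. Its constants do not depend on the dimensions.

**Lemma 1.** *If $u\in\mathcal C(\lambda)$ and $|\tau|\le1$, then $\mathcal H_\tau u\in\mathcal C(C\lambda)$. If in addition $u(0)=0$, then*
$$
|(\mathcal H_\tau u)_r(x)|\le CK^2\rho(x)^2\big(C\lambda\rho(x)^2\big)^r,\qquad 1\le r\le K.
$$

*Proof.* Let $\sigma=\pm1$ be the sign of $\tau$. Put $\omega=1$ if $\sigma=1$ and $\omega=\mathrm i$ otherwise. For polynomials, $e^{\sigma t\Delta/2}f(x)=\mathbb Ef(x+\omega B_t)$. The series $u^t=\mathcal H_{\sigma t}u$ satisfies
$$
\partial_tu^t=\tfrac\sigma2\big(\Delta u^t+\langle\nabla u^t,\nabla u^t\rangle\big).\tag{23}
$$
Write $a_r(t,\cdot)=\nabla u_r^t$, and let $Da[h]$ denote the derivative of $a$ in the direction $h$. Taking gradients in (23) and using Duhamel's formula, we get
$$
a_r(t,x)=\mathbb Ea_r(0,x+\omega B_t)+\sigma\sum_{i+j=r}\int_0^t\mathbb E\big(Da_i[a_j]\big)(s,x+\omega B_{t-s})\,ds.\tag{24}
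$$

Define
$$
N_r(t,x)=\big(\mathbb E\,\rho(x+\omega B_t)^{2r+1}\big)^{1/(2r+1)}.
$$
This is nondecreasing in $r$ and $1$-Lipschitz in $x$ for the operator norm. By independence of Brownian increments,
$$
\mathbb EN_r(s,x+\omega B_{t-s})^{2r+1}=N_r(t,x)^{2r+1}.\tag{25}
$$
We prove by induction on $r\le K$ that, for a universal constant $\mu$,
$$
\|a_r(t,x)\|\le r^{-2}(4\lambda e^{\mu t})^rN_r(t,x)^{2r+1}.\tag{26}
$$

The first term of (24) is at most $\lambda^rN_r^{2r+1}$. This is at most half the right side of (26), because $r^2\le4^r/2$.

For $i<r$ and $\|h\|=1$, apply Cauchy's estimate to $\zeta\mapsto a_i(s,x+\zeta h)$ on the circle $|\zeta|=N_i(s,x)/(2i+1)$. The induction hypothesis gives
$$
\|Da_i(s,x)[h]\|\le9\,i^{-1}(4\lambda e^{\mu s})^iN_i(s,x)^{2i}.
$$
For $i+j=r$, we have $N_i^{2i}N_j^{2j+1}\le N_r^{2r+1}$. Also, $\sum_{i+j=r}i^{-1}j^{-2}\le C/r$. By (25), the second term of (24) is therefore at most
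$$
\frac Cr(4\lambda)^rN_r(t,x)^{2r+1}\int_0^te^{\mu rs}ds\le\frac C\mu\,r^{-2}(4\lambda e^{\mu t})^rN_r(t,x)^{2r+1}.
$$
Choosing $\mu=2C$ proves (26). By (7), $N_r(t,x)\le C\rho(x)$ for $t\le1$ and $r\le K$. The first assertion follows.

For the second assertion, integrate (23) at $x=0$. Cauchy's estimate bounds $|\Delta u_r^t(0)|$ by $dm\sup_{\|x\|\le1}\|a_r(t,x)\|$, and $|\langle a_i,a_j\rangle|\le K\|a_i\|\|a_j\|$. This gives the bound at the origin. Integrating the gradient along the segment from $0$ to $x$ completes the proof. $\square$

The second lemma turns the formal calculation into an estimate for an integral.

**Lemma 2.** *Let $u\in\mathcal C(\lambda)$ have real coefficients, let $z$ be real with $|z|\lambda K\le c$, and let $R\le R'\le2R$. Then*
$$
\mathbb E\Big[e^{u^{[K]}(Z)}\mathbf 1_{\{\|Z\|\le R'\}}\Big]=\big(1+O(e^{-K})\big)\exp\big((\mathcal H_1u)^{[K]}(0)\big).
$$

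*Proof.* Put $g(t,x)=(\mathcal H_{1-t}u)^{[K]}(x)$. On $\{\|x\|\le3R\}$, we have $\rho\le19\sqrt K$. For $c$ small, Lemma 1 bounds the gradient of the $r$-th term of $g$, including the factor $z^r$, by $100^{-r}\rho$ in operator norm. Thus $\|\nabla g\|\le\sqrt K$ on this ball. By (23), on the same ball,
$$
\partial_tg+\tfrac12\Delta g+\tfrac12|\nabla g|^2=\tfrac12\sum_{\substack{i,j\le K\\ i+j>K}}z^{i+j}\langle\nabla g_i,\nabla g_j\rangle=O(K^4100^{-K})=O(e^{-K}).
$$

Let $\zeta$ be the first time at which $\|B_t\|=3R$. Define a probability measure $\mathbb Q$ by
$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\int_0^{1\wedge\zeta}\langle\nabla g(t,B_t),dB_t\rangle-\frac12\int_0^{1\wedge\zeta}|\nabla g(t,B_t)|^2dt\Big).
$$
By Itô's formula, on $\{\zeta>1\}$ this density equals $\exp(g(1,B_1)-g(0,0)+O(e^{-K}))$.

By Girsanov's theorem, under $\mathbb Q$ the process $B$ is a Brownian motion plus a drift of operator norm at most $\sqrt K$. So (7) gives $\mathbb Q(\sup_{t\le1}\|B_t\|\ge R)\le e^{-K}$. Therefore
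$$
\mathbb E\Big[e^{g(1,B_1)}\mathbf 1_{\{\|B_1\|\le R',\ \zeta>1\}}\Big]=\big(1+O(e^{-K})\big)e^{g(0,0)}.
$$

The bridge $B_t-tB_1$ is independent of $B_1$. By (7), its norm stays below $R$ with probability at least $1-e^{-K}$. Thus, given any value of $B_1$ with $\|B_1\|\le2R$, the event $\{\zeta>1\}$ has probability at least $1-e^{-K}$. Removing this event from the last expectation changes it by a factor $1+O(e^{-K})$. $\square$

The remaining two lemmas serve the lower bounds.

**Lemma 3.** *There is a universal $c_0>0$ with the following property. Let $d\le c_0\nu$ and let $S_0$ be as in (5). For every invertible $J$, every symmetric $B$ and every $\beta>0$,*
$$
\mathbb P\big(JS_0^{-1}J^\top\succeq I/2,\ |JS_0^{-1}J^\top-B|\le\beta d/\sqrt\nu\big)\le C\beta+Ce^{-c\nu}.
$$

*Proof.* By (6), we may restrict to $\nu I/2\preceq S_0\preceq2\nu I$. If the restricted event is nonempty, then $JJ^\top\succeq\nu I/4$. Any two matrices $S',S''$ in it then satisfy
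$$
|S'-S''|\le4\nu^2\,|S'^{-1}-S''^{-1}|\le32\beta d\sqrt\nu.
$$
With $N=d(d+1)/2$, the event therefore has Lebesgue measure at most $(C\beta\sqrt\nu)^N$.

Write $S_0=LL^\top$ in Bartlett's decomposition, and reveal the lower triangular entries row by row. Given the preceding entries, $(S_0)_{ji}$ is normal with variance $L_{ii}^2$ when $i<j$, and $(S_0)_{jj}$ is a translate of a $\chi^2_{\nu+d-j}$ variable. Since $L_{ii}^2\ge\lambda_{\min}(S_0)$, the density of $S_0$ on the restricted event is at most $(C/\sqrt\nu)^N$. The probability of that event is thus at most $\min\{1,(C\beta)^N\}\le C\beta$. $\square$

The test statistic in the last lemma is four times the coefficient of $\nu^{-1}$ in the expansion of Ouimet (2022):
$$
\Psi(y)=\operatorname{tr}(yy^\top)^2-2(m+d+1)|y|^2+md(m+d+1).
$$

**Lemma 4.** *Let $d\le m$, $L\ge1$, $0\prec\Sigma\preceq2I$ and $w\in\mathbb R^{d\times m}$. Put $D=I-\Sigma$ and*
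$$
a=|ww^\top-mD|^2,\qquad b=m\big((\operatorname{tr}D)^2+|D|^2\big).
$$
*If $a\ge Lmd$ and $b\le a/100$, then*
$$
\mathbb P\big(\Psi(w+\Sigma^{1/2}Z)\le Lmd/4\big)\le C/\sqrt L.
$$
*Also, $\mathbb P(\Psi(Z)>Lmd/4)\le C/L^2$.*

*Proof.* Put $t=\operatorname{tr}D$ and $A=ww^\top-mD$. Wick's formula gives
$$
\begin{aligned}
g(w):=\mathbb E\Psi(w+\Sigma^{1/2}Z)&=\operatorname{tr}(ww^\top)^2-2(m+1)\operatorname{tr}(Dww^\top)-2t|w|^2+m(m+1)|D|^2+mt^2\\
&=a-2\langle A,D+tI\rangle-b.
\end{aligned}
$$
Since $d\le m$, we have $|D+tI|^2\le2b$. Hence $g(w)\ge a/2$.

The Hermite expansion and $\|\Sigma\|\le2$ give
$$
\operatorname{Var}\Psi(w+\Sigma^{1/2}Z)\le C\sum_{k=1}^4|\nabla^kg(w)|^2,
$$
where tensors carry their Euclidean norms. With $A'=A-D-tI$, we have
$$
\nabla g=4A'w,\qquad\nabla^2g[E]=4(A'E+Ew^\top w+wE^\top w).
$$
Our assumptions imply $|A'|^2\le Ca$ and $|w|^2=\operatorname{tr}A+mt\le C\sqrt{ma}$. Summing over matrix units, we obtain
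$$
\begin{aligned}
|\nabla g|^2&\le Ca\sqrt{ma},&\qquad|\nabla^2g|^2&\le C(m|A'|^2+d|w|^4)\le Cmda,\\
|\nabla^3g|^2&\le Cmd|w|^2\le Cmd\sqrt{ma},&|\nabla^4g|^2&\le Cm^2d^2.
\end{aligned}
$$
Because $a\ge Lmd$, the variance is at most $Ca^2/\sqrt L$. Chebyshev's inequality gives the first assertion.

For $w=0$ and $D=0$, the mean vanishes and only the fourth derivative contributes to the variance. This gives the second assertion. $\square$
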